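# On the Stability of Representations Shared by Auxiliary Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary tasks act on a reinforcement learning agent through the representation that they share with its main task. The standard analysis of this effect evaluates fixed policies with infinitely many frozen prediction heads, and predicts convergence. We determine when sharing is stable with finitely many heads, with trained heads, and under Q-learning. Every set of frozen heads has a critical discount factor, for which we give an exact formula. It equals one only if the heads are pairwise orthogonal or parallel. With trained heads, there are two Q-learning tasks that are each learnt from almost every small initialisation, but are learnt together from almost none, at any width. With $A$ actions, all trajectories are bounded if $\gamma<1/\sqrt A$, while for every $\gamma>1/\sqrt A$ a reward-free Q-learning ensemble can blow up in finite time. Tasks that evaluate a common policy remain bounded at every discount factor.

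## 1 Introduction

Deep reinforcement learning agents often predict many values from one representation: values of other rewards, of other policies, and at other horizons (Sutton et al., 2011; Osband et al., 2016; Jaderberg et al., 2017; Dabney et al., 2021). Each prediction changes the features from which all the others bootstrap. Which tasks can safely be combined in this way? How many can a representation of a given width support? Can an auxiliary task stop an agent from learning what it would have learnt alone?

Lyle et al. (2021) introduced a model in which these questions can be posed. A table of features and a set of linear heads follow the expected temporal difference (TD) update in continuous time. They solved the model for policy evaluation with infinitely many frozen random heads, where every task they consider gives a stable linear system. Their experiments used finitely many trained heads and Q-learning, and they called for theory to close this gap.

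We study the model with all three restrictions lifted, and obtain sharp criteria for stability in terms of the tasks (Theorem 3.3), the heads (Theorem 4.1) and the discount factor (Theorem 4.5). Theorem 4.4 shows that failure can be generic in the initialisation, even when the heads are trained and the representation is arbitrarily wide. Since every state-action pair has its own free feature vector, and a single task never diverges, these failures are caused by sharing.

## 2 Background

### 2.1 Value-based reinforcement learning

We work with a finite Markov decision process (MDP) with states $\mathcal X$, a set $\mathcal A$ of $A$ actions, and transition kernel $P$. Write $\mathcal Z=\mathcal X\times\mathcal A$. A policy $\pi$ gives the stochastic matrix $P^\pi((x,a),(x',a'))=P(x'|x,a)\pi(a'|x')$.

There are $M$ tasks. Task $m$ has a cumulant $r^m\in\mathbb R^{\mathcal Z}$ and a discount factor $\gamma_m\in[0,1)$. An *evaluation task* also has a policy $\pi_m$, and its Bellman operator is $T^mq=r^m+\gamma_mP^{\pi_m}q$. A *control task* has the operator
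$$(T^mq)(z)=r^m(z)+\gamma_m\sum_{x'}P(x'|z)\max_{a'}q(x',a').$$
The matrix $R$ has columns $r^m$, and $Q^*$ has the fixed points of the $T^m$ as its columns.

### 2.2 Features, heads and auxiliary tasks

The representation $\Phi\in\mathbb R^{\mathcal Z\times K}$ has rows $\phi(z)$, and we call $K$ its width. The heads $w^m$ are the columns of $W\in\mathbb R^{K\times M}$. The predictions $Q=\Phi W$ have columns $Q^m$ and rows $Q(z)$. If $\Delta(Q)$ has columns $T^mQ^m-Q^m$, the semi-gradient dynamics are
$$\partial_t\Phi_t=\alpha\,\Delta(Q_t)W_t^\top,\qquad \partial_tW_t=\beta\,\Phi_t^\top\Delta(Q_t).\tag{1}$$
This is the model of Lyle et al. (2021), written for action-values. For $\alpha>0$, rescaling time, $\Phi$ and $W$ leaves two cases: *frozen heads* ($\alpha=1$, $\beta=0$) and *trained heads* ($\alpha=\beta=1$). With trained heads, $C=\Phi_t^\top\Phi_t-W_tW_t^\top$ is constant (Lemma A.1).

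We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $N(\Phi)=\max_z\|\phi(z)\|$, $\rho$ for the spectral radius, and $|X|$ for the entrywise modulus of a matrix. All proofs are in the appendices.

## 3 Learning dynamics

### 3.1 Warm-up: A single task

With fixed features, off-policy TD learning can diverge (Baird, 1995). Learning the features prevents this, also for Q-learning.

**Proposition 3.1.** For one task of either type, with a trained head, every solution of (1) is bounded, and
$$N(\Phi_t)\le\max\Big\{N(\Phi_0),\ \frac{\|C\|_{\rm op}^{1/2}+\|r\|_\infty^{1/2}}{1-\gamma}\Big\}.$$
The bound also holds with $N$ and $\|r\|_\infty$ restricted to a set of states that no transition leaves.

### 3.2 Compatible tasks

Let $\mathcal B$ be the finite set of matrices $I-\gamma_mP^\pi$, where $\pi=\pi_m$ for an evaluation task and $\pi$ ranges over deterministic policies for a control task.

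**Definition 3.2.** The *margin* of the tasks is
$$\mu=\sup\{c\in\mathbb R:\ \text{some }H\succ0\text{ has }HB+B^\top H\succeq2cH\text{ for all }B\in\mathcal B\}.$$
The tasks are *compatible* if $\mu>0$.

Compatibility means that the tasks have a common quadratic Lyapunov function, which is a semidefinite feasibility problem.

**Theorem 3.3.**

(i) If $\mu>0$, there is a constant $c$, depending only on $\mathcal B$, such that for every continuous trajectory of heads the feature equation in (1) gives
$$\int_0^T\|Q_t\|^2\,dt\le c\,(\|\Phi_0\|^2+T\|R\|^2).$$

(ii) If $\mu>0$ and the heads are frozen or trained, every solution of (1) is bounded. If also $R=0$, then $Q_t\to0$.

(iii) Suppose that evaluation tasks with zero cumulants have $\mu<0$. Give each task $|\mathcal Z|$ heads and let $K=|\mathcal Z|$. Then there are a smooth trajectory of heads with $\|W_t\|_{\rm op}\le1$ and a solution of the feature equation along which $\|Q_t\|$ grows exponentially.

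To apply the criterion, define the *disagreement* $b=\max_x\sum_a\max_\pi\pi(a|x)$, where $\pi$ ranges over the policies used in $\mathcal B$. Then $1\le b\le A$, and $b=1$ when all tasks evaluate the same policy.

**Corollary 3.4.** If every $\gamma_m\le\gamma$, then $\mu\ge1-\gamma\sqrt b$.

> **Key insight.** Ensembles, cumulants and discount factors may be combined freely if they evaluate one policy. The joint dynamics are then bounded for every width, number of heads and initialisation.

## 4 Auxiliary task dynamics

We now let the policies differ between heads, either by design or because each head acts greedily. Table 1 collects the results.

| Auxiliary task | Heads | Guarantee in every MDP | Range of discounts |
|---|---|---|---|
| None | trained | bounded | all $\gamma<1$ |
| Evaluation of one policy | frozen or trained | bounded | all $\gamma<1$ |
| Additional policies | frozen, given $W$ | convergent | $\gamma<\gamma^*(W^\top W)$, sharp |
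| Additional policies, or Q-learning ensembles | frozen or trained, any $W$ | bounded | $\gamma<1/\sqrt A$, sharp |
| Q-learning on random cumulants | frozen Gaussian | bounded | any $\gamma<1$, for large $M$ |

*Table 1: Stability of a shared representation.*

### 4.1 Additional policies and discount factors

Freeze $W\ne0$. The predictions follow $\partial_tQ_t=\Delta(Q_t)\Omega$, where $\Omega=W^\top W$. For $\operatorname{Re}\lambda\ge0$, let
$$F(\lambda)=\Omega(\Omega+\lambda I)^{-1}.$$
Its continuous extension at zero is $F(0)=\Pi$, the orthogonal projection onto the range of $\Omega$. With $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_M)$, define
$$\kappa(\Omega,\Gamma)=\sup_{\omega\ge0}\rho\big(|F(i\omega)|\,\Gamma\big).$$

**Theorem 4.1.** Consider evaluation tasks with frozen heads.

(i) If $\kappa(\Omega,\Gamma)<1$, then $\Phi_t$ converges exponentially, for all MDPs, policies, cumulants and initialisations. If the heads are linearly independent, then $Q_t\to Q^*$.

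(ii) If $\kappa(\Omega,\Gamma)>1$, there is a deterministic MDP with $M$ actions, in which $\pi_m$ always takes action $m$, such that for any cumulants $\|Q_t\|$ grows exponentially from almost every $\Phi_0$. One MDP serves for all $W$ in any compact set on which $\kappa>1$.

When the tasks have a common discount factor, the threshold is the *critical discount factor*
$$\gamma^*(\Omega)=\Big(\sup_{\omega>0}\ \rho\big(\,|\Omega(\Omega+i\omega I)^{-1}|\,\big)\Big)^{-1}\le1.\tag{2}$$

**Corollary 4.2.** $\gamma^*(W^\top W)=1$ if and only if every two heads are orthogonal or parallel.

Lyle et al. (2021) suggested placing the heads of different tasks in orthogonal subspaces, in order to diversify the features. For linearly independent heads with unrestricted policies, orthogonality is also the only way to be stable at every horizon. Random heads are only nearly orthogonal, and (2) gives the cost.

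**Corollary 4.3.** Let the heads be i.i.d. centred isotropic Gaussians.

(i) If $M\to\infty$ and $M^2/K\to0$, then $1-\gamma^*=(1+o(1))\,M^2/(\pi K)$ in probability.

(ii) If $K$ is fixed and $M\to\infty$, then almost surely $\gamma^*\to1/\lambda_K$. Here $\lambda_K=\mathbb E[\,|g_1|\,\|g\|\,]$ for $g\sim\mathcal N(0,I_K)$, so $\lambda_2=4/\pi$ and $\lambda_K\sim\sqrt{2K/\pi}$.

In the first regime, $M$ policies need width about $M^2/(\pi(1-\gamma))$ to be safe in every MDP. The second regime is the many-head limit of Lyle et al. (2021), whose theorem fixes the MDP and a finite set of policies before $M$ grows. Their stability conclusion is therefore not uniform. For $K\ge2$, $\gamma>\pi/4$ and each large $M$, there are an MDP and policies, chosen before the heads are drawn, on which learning diverges with probability at least $0.99$.

> **Key insight.** Unless two heads are parallel, any overlap between them can destabilise learning at a long enough horizon.

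### 4.2 Trained heads

One might hope that training moves the heads to a safe configuration. From a small initialisation, however, fitting $Q^*$ forces $W^\top W\approx(Q^{*\top}Q^*)^{1/2}$. Tasks with correlated values therefore acquire overlapping heads, and the threshold (2) returns.

**Theorem 4.4.** Let $\Omega$ be a positive definite $M\times M$ matrix and let $\gamma^*(\Omega)<\gamma<1$. There are an MDP with $M$ actions, $M$ control tasks with discount $\gamma$, and $\varepsilon>0$, such that the following hold with trained heads, at every width $K$, for initialisations with $\|\Phi_0\|_{\rm op},\|W_0\|_{\rm op}\le\varepsilon$.

(i) If any one task is trained alone, its prediction converges to its optimal action-value function from almost every initialisation.

(ii) If the tasks are trained together, $Q_t\to Q^*$ only from a set of initialisations of measure zero.

In particular, this happens with two tasks and two actions for every $\gamma\in(\sqrt3/2,1)$.

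Multiplying the cumulants by $s^2$ multiplies $\varepsilon$ by $s$. The theorem thus covers any initialisation scale that is bounded in operator norm independently of the width.

### 4.3 Ensemble value prediction

In an ensemble, every head has the same task. Without rewards and under policy evaluation, the predictions collapse to zero (Theorem 3.3 and Corollary 3.4). Under Q-learning the heads can disagree about the greedy action, and the opposite can happen.

**Theorem 4.5.** Fix $A\ge2$ and a common discount factor $\gamma<1$.

(i) If $\gamma<1/\sqrt A$, then in every MDP with $A$ actions, for any tasks and with frozen or trained heads, every solution of (1) is bounded. If $R=0$, then $Q_t\to0$.

(ii) If $\gamma>1/\sqrt A$, there are a reward-free MDP with $A$ actions and a finite ensemble of identical control tasks with the following property. At every sufficiently large width, there are initialisations arbitrarily close to zero from which $\|Q_t\|\to\infty$. With trained heads, this occurs in finite time. With frozen heads, the growth is exponential. The same holds for a suitable family of evaluation tasks.

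The construction uses a tree of maximisations to add up nearly disjoint vectors of predictions, gaining a factor $\sqrt A$ per level. Projection onto the span of the heads then concentrates the result on a single head, and the process repeats.

### 4.4 Random cumulants

Greedy policies are special, because they depend on the heads. With many frozen Gaussian heads, this dependence is helpful. Define
$$\pi_\Phi(a|x)=\Pr_{g\sim\mathcal N(0,I_K)}\big(a=\arg\max_{a'}\langle\phi(x,a'),g\rangle\big),$$
with ties broken in a fixed order. This policy follows a freshly drawn head at each step.

**Proposition 4.6.** Fix $K$ and $A$, and freeze $w^m=g^m/\sqrt M$, where the $g^m$ are i.i.d. $\mathcal N(0,I_K)$. Almost surely there are $\varepsilon_M\to0$ such that, in every MDP with $A$ actions and for all control tasks with common discount $\gamma$,
$$\partial_t\Phi_t=RW^\top-(I-\gamma P^{\pi_{\Phi_t}})\Phi_t+\Xi_t,\qquad N(\Xi_t)\le\varepsilon_MN(\Phi_t).$$
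Once $\varepsilon_M<1-\gamma$, we have $\limsup_tN(\Phi_t)\le N(RW^\top)/(1-\gamma-\varepsilon_M)$.

For i.i.d. centred cumulants with finite variance, independent of the heads, $RW^\top$ converges in distribution to a Gaussian matrix $Z$ (Lyle et al., 2021). Equilibria of the limiting equation satisfy $\Phi=(I-\gamma P^{\pi_\Phi})^{-1}Z$. With two actions, $P^{\pi_\Phi}\Phi$ is the same as for the uniform policy, so the limiting equation is linear and converges.

> **Key insight.** Under Q-learning with many frozen Gaussian heads, random cumulants give bounded features. The limiting equilibria are random projections of the successor representation of the ensemble's own policy.

## 5 Related work

Tang and Munos (2023) showed that on-policy joint TD dynamics form a gradient flow for reversible chains. Le Lan et al. (2023) identified the critical representations of TD learning with many cumulants. Both evaluate a single policy. Feature learning under TD is also studied by Li et al. (2026) and, for noisy mean-field networks, by Settai et al. (2026). Brandfonbrener and Bruna (2020) bounded the lower limit of the value norm for on-policy TD with homogeneous networks, by differentiating the parameter norm. The proof of Theorem 3.3(i) adapts their argument to a weighted norm of the features.

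That function approximation can make TD diverge is classical (Baird, 1995; Tsitsiklis and Van Roy, 1997). Gordon (1995) and Schoknecht and Merke (2002) studied which fixed approximators are safe in every MDP, and Achiam et al. (2019) gave a sufficient condition on the tangent kernel. These works concern generalisation across states. Frozen heads can be viewed as a linear approximator on triples (state, action, task). An adversary is then much more constrained, since no transition may change the task and all tasks share one environment. To our knowledge, the thresholds above are new.

Several of our tools come from other fields. Perron roots of gain matrices are standard in robust control (Safonov, 1982; Khammash and Pearson, 1991), as is duality for common Lyapunov functions (Boyd et al., 1994). A square-root gap between general and Euclidean norms for families of matrices appears in Ando and Shih (1998). The quantity $\rho(|\Pi|)$ occurs in the theory of projection constants (Chalmers and Lewicki, 2010), and $\lambda_K$ is the projection constant of Euclidean space (Grünbaum, 1960). The heads in Theorem 4.5 come from an eigenspace of an affine polar graph (Brouwer and Van Maldeghem, 2022). The vector $\sum_a\pi_\Phi(a|x)\phi(x,a)$ is the Steiner point of the convex hull of the features at $x$ (Schneider, 2014).

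## 6 Conclusion

The stability of a shared representation depends on how much the policies of its tasks disagree and on how much their heads overlap. We have given sharp criteria for both, and shown that neither width nor training the heads removes the problem.

The results have limits. The thresholds are worst-case over MDPs, and we have not decided the cases of equality. With trained heads and nonzero cumulants, compatibility gives boundedness, and we do not claim convergence. The finite-time blow-up is proved for a symmetric family of initialisations, whereas Theorems 4.1 and 4.4 concern almost all of them. Finally, the model omits sampling and target networks. Exactly fitted targets would remove the instability for linearly independent frozen heads, though not for the frozen heads of Theorem 4.5. Finding the corresponding thresholds for typical environments and deep encoders is a natural next step.

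## A Additional results

The first lemma is the usual conservation law of linear networks (Arora et al., 2018).

**Lemma A.1.** With trained heads, $C=\Phi^\top\Phi-WW^\top$ is constant, and
$$Q^\top Q=(W^\top W)^2+W^\top CW,\qquad QQ^\top=(\Phi\Phi^\top)^2-\Phi C\Phi^\top.\tag{3}$$

*Proof.* Both $\Phi^\top\Phi$ and $WW^\top$ have derivative $\Phi^\top\Delta W^\top+W\Delta^\top\Phi$. Substitution gives (3). ∎

Call an eigenvalue *unstable* if its real part is positive. The next argument is standard (Panageas and Piliouras, 2017).

**Lemma A.2.** Let a locally Lipschitz vector field on $\mathbb R^d$ be smooth near each point of a set $\mathcal E$ of equilibria, and suppose that its Jacobian has an unstable eigenvalue at each of them. Then the initial conditions whose solutions converge to a point of $\mathcal E$ form a null set.

*Proof.* By the centre-stable manifold theorem (Shub, 1987, Theorem III.7), each point of $\mathcal E$ has an open neighbourhood such that the points whose solutions stay in it forever lie on a submanifold of positive codimension. Countably many such neighbourhoods cover $\mathcal E$. A solution converging to a point of $\mathcal E$ lies on one of these submanifolds at some integer time. The backward flow is locally Lipschitz on its domain, so it preserves null sets. ∎

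We also use three Perron–Frobenius facts about a matrix $X$ with nonnegative entries:

- If $0\ne v\ge0$ and $v\le Xv$, then $\rho(X)\ge1$.
- If $v>0$, then $\rho(X)$ lies between the least and the greatest of the ratios $(Xv)_j/v_j$.
- If $X$ is irreducible, then its nonnegative eigenvectors are strictly positive.

## B Proofs

### B.1 Proof of Proposition 3.1

Put $c=\|C\|_{\rm op}$ and $N=N(\Phi_t)$, and suppose that $(1-\gamma)N>\sqrt c+\|r\|_\infty^{1/2}$. Since $\Phi^\top\Phi=ww^\top+C$, we have $\|w\|\ge s:=\sqrt{N^2-c}$. Also $\|\Phi v\|^2\le c$ for every unit vector $v\perp w$, so the component of each row orthogonal to $w$ has squared norm at most $c$.

A row $z$ of norm $N$ therefore has $|Q(z)|\ge\|w\|s$, while $|TQ(z)|\le\|r\|_\infty+\gamma\|w\|N$. Moreover,
$$\|w\|(s-\gamma N)\ge\big((1-\gamma)N-\sqrt c\big)^2>\|r\|_\infty.$$
Thus $|Q(z)|>|TQ(z)|$, and
$$\tfrac12\partial_t\|\phi(z)\|^2=Q(z)\big(TQ(z)-Q(z)\big)<0.$$
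This proves the bound, and conservation of $C$ then bounds $w$. The estimate of $TQ(z)$ uses only $r(z)$ and the successors of $z$, which gives the last assertion. ∎

### B.2 Proofs of Theorem 3.3 and Corollary 3.4

**(i)** Take $H$ and $c_0>0$ as in Definition 3.2, and write $\|X\|_H^2=\operatorname{tr}(X^\top HX)$. At each time, column $m$ of $\Delta(Q)$ equals $r^m-BQ^m$ for some $B\in\mathcal B$. Hence
$$\tfrac12\partial_t\|\Phi\|_H^2=\operatorname{tr}(Q^\top H\Delta)\le\|Q\|_H\|R\|_H-c_0\|Q\|_H^2\le\frac{\|R\|_H^2}{2c_0}-\frac{c_0}{2}\|Q\|_H^2.\tag{4}$$
Integrating proves (i).

**(ii)** With trained heads, (3) gives $\|Q\|^2\ge\|\Phi\|^4/K-\|C\|_{\rm op}\|\Phi\|^2$. With frozen heads, the components of the rows of $\Phi$ orthogonal to the heads are constant, and the remaining components are bounded by a multiple of $\|Q\|$. In either case, the right side of (4) is negative whenever $\|\Phi_t\|_H$ is large. So $\Phi_t$ is bounded, and therefore so is $W_t$. If $R=0$, then $\|Q_t\|^2$ is integrable and has bounded derivative, so it tends to zero.

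**(iii)** Let $B_1,\dots,B_L$ be the matrices of the tasks. Choose $0<\lambda<-\mu$ and put $B_j'=B_j+\lambda I$. As $H$ ranges over symmetric matrices, the tuples $\big(H,(HB_j'+B_j'^\top H)_j\big)$ form a linear space. This space contains no tuple of positive definite matrices, since otherwise $\mu\ge-\lambda$. By separation, there are $Y_0,\dots,Y_L\succeq0$, not all zero, with
$$Y_0+\sum_{j\ge1}(B_j'Y_j+Y_jB_j'^\top)=0.$$
So $Y=\sum_{j\ge1}Y_j$ is nonzero, and $S:=-\sum_{j\ge1}(B_jY_j+Y_jB_j^\top)\succeq2\lambda Y$. Rescale so that $Y\preceq I$.

Let $U=[Y_1^{1/2},\dots,Y_L^{1/2}]$, with block $j$ assigned to task $j$. Solve the feature equation from $\Phi_0=I$ with $W_t=e^{\lambda t}\Phi_t^{-1}U$. Then $Q_t=e^{\lambda t}U$ and $\partial_t(\Phi\Phi^\top)=\Delta Q^\top+Q\Delta^\top=e^{2\lambda t}S$. Hence
$$\Phi_t\Phi_t^\top=I+\frac{e^{2\lambda t}-1}{2\lambda}S\succeq I+(e^{2\lambda t}-1)Y.$$
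The right side dominates both $I$ and $e^{2\lambda t}Y$. The solution therefore exists for all time, and $W_tW_t^\top=e^{2\lambda t}\Phi_t^{-1}Y\Phi_t^{-\top}\preceq I$. ∎

**Corollary 3.4.** Let $\bar P(z,(x',a'))=P(x'|z)\max_\pi\pi(a'|x')$, whose row sums are at most $b$. For $b'>b$, the vector $h^\top=\mathbf 1^\top(I-\bar P/b')^{-1}$ is positive and satisfies $h^\top\bar P\le b'h^\top$. With $H=\operatorname{diag}(h)$, Jensen's inequality gives
$$\|P^\pi q\|_H^2\le\sum_{z,z'}h(z)\bar P(z,z')q(z')^2\le b'\|q\|_H^2.$$
So $q^\top HBq\ge(1-\gamma\sqrt{b'})\|q\|_H^2$ for all $B\in\mathcal B$. Let $b'\downarrow b$. ∎

### B.3 Proof of Theorem 4.1

Let $\mathcal P(Q)$ have columns $\gamma_mP^{\pi_m}Q^m$. The predictions lie in the space $\mathcal Q$ of matrices whose rows are in the range of $\Omega$. For $s\in[0,1]$, define $L_s(Q)=(s\mathcal P(Q)-Q)\Omega$ on $\mathcal Q$, so that $\partial_tQ=L_1(Q)+R\Omega$. Treat rows as column vectors. For $\operatorname{Re}\lambda\ge0$ and $Q$ in the complexification of $\mathcal Q$, the equation $L_s(Q)=\lambda Q$ is equivalent to
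$$Q(z)=sF(\lambda)\,\mathcal P(Q)(z)\quad\text{for all }z.\tag{5}$$

**(i)** Suppose that $L_s$ has an eigenvalue $i\omega$ with eigenvector $Q$. By conjugation we may take $\omega\ge0$. Put $v_m=\|Q^m\|_\infty$. Then (5) gives $v\le|F(i\omega)|\Gamma v$, which contradicts $\kappa<1$. So no $L_s$ has an eigenvalue on the imaginary axis. The eigenvalues of $L_0$ are negative, and by continuity those of $L_1$ have negative real part.

Hence $Q_t$ converges exponentially. So does $\Phi_t$, because the rows of $\Phi_t-\Phi_0$ lie in the span of the heads, where they are determined linearly by $Q_t-Q_0$. If $\Omega$ is invertible, the limit satisfies $\Delta(Q)=0$.

**(ii)** By continuity, there is $\lambda_0$ with positive real part and $\rho(|F(\lambda_0)|\Gamma)>1$. For an array $\zeta=(\zeta_{jm})$ of unit complex numbers, define
$$X_\zeta(\lambda)_{jm}=F(\lambda)_{jm}\,\gamma_m\,\zeta_{jm}.$$
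Choose $\zeta$ so that $X_\zeta(\lambda_0)=|F(\lambda_0)|\Gamma$. Since $X_\zeta(\lambda_0+\tau)\to0$ as $\tau\to\infty$, its spectral radius equals one for some $\tau>0$. After multiplying all $\zeta_{jm}$ by a common phase, we may assume that $1$ is an eigenvalue there.

The function $\det(I-X_\zeta(\lambda))$ is holomorphic on the open right half-plane and tends to one at infinity. By Rouché's theorem, its zero persists under small changes of $\zeta$. We may therefore take $\zeta_{jm}=\xi^{s_{jm}}$, where $\xi=e^{2\pi i/n}$ and $n$ and the $s_{jm}$ are integers. Thus $X_\zeta(\lambda)u=u$ for some $u\ne0$ and some $\lambda$ with $\operatorname{Re}\lambda>0$.

Let the states be $(j,k)\in\{1,\dots,M\}\times\mathbb Z_n$, and let action $a$ lead from $(j,k)$ to $(a,k+s_{ja})$. For each pair $z$ that leads to $(j,k)$, set
$$Q(z)=\xi^kF(\lambda)\,\big(\gamma_m\xi^{s_{jm}}u_m\big)_{m=1}^M.$$
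Its $j$th coordinate is $\xi^ku_j$, so $Q\ne0$. Applying this identity to the pair $((j,k),m)$ gives $Q^m((j,k),m)=\xi^{k+s_{jm}}u_m$. So (5) holds with $s=1$, and $\lambda$ is an eigenvalue of $L_1$.

If $\ell$ is a corresponding left eigenvector, then $\partial_t\ell(Q_t)=\lambda\,\ell(Q_t)+\ell(R\Omega)$. This grows exponentially unless $Q_0$ lies in a proper affine subspace of $\mathcal Q$. The map $\Phi\mapsto\Phi W$ is onto $\mathcal Q$, so the exceptional $\Phi_0$ form a null set.

Finally, the nonzero eigenvalues of $L_1$ are unchanged if it is regarded as an operator on all of $\mathbb R^{\mathcal Z\times M}$, where it depends continuously on $W$. Each MDP above is therefore unstable for an open set of heads. Cover a compact set by finitely many of these open sets, and take the disjoint union of the MDPs. ∎

### B.4 Proofs of Corollaries 4.2 and 4.3

**Corollary 4.2.** Suppose that $\gamma^*=1$, so that $\rho(|\Pi|)=1$. Split $|\Pi|$ into irreducible blocks. For a unit vector $x$ in the range of one block of $\Pi$,
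$$1=x^\top\Pi x\le|x|^\top|\Pi|\,|x|\le1.$$
So $|x|$ is an eigenvector of that block of $|\Pi|$, and has no zero entry on the block. A two-dimensional space always contains a nonzero vector with a zero entry. Each block of $\Pi$ therefore has rank at most one.

It follows that $\Omega=U\Omega'U^\top$, where $\Omega'\succ0$ and $U$ has unit columns with disjoint supports. Let $F'$ be formed from $\Omega'$. Then $|F|=|U|\,|F'|\,|U|^\top$, so $\rho(|F|)=\rho(|F'|)$. We have $F'(i\omega)=I-i\omega\Omega'^{-1}+O(\omega^2)$. For $j\ne k$, testing $|F'|$ on $(e_j+e_k)/\sqrt2$ gives
$$\rho(|F'(i\omega)|)\ge1+\omega|(\Omega'^{-1})_{jk}|-O(\omega^2).$$
Hence $\Omega'$ is diagonal, which says that the heads are pairwise orthogonal or parallel. Conversely, such heads give this factorisation with $\Omega'$ diagonal, and then $\rho(|F'(i\omega)|)\le1$, with equality at $\omega=0$. ∎

**Corollary 4.3(i).** The value of $\gamma^*$ is invariant under scaling of $W$, so take $w^m\sim\mathcal N(0,I/K)$. Write $\Omega=I+E$ and $\epsilon=\rho(|E|)$. Let $e$ be the spectral radius of $|E|$ with its diagonal removed.

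Given $w^j$, the entries $E_{jm}$ with $m\ne j$ are i.i.d. $\mathcal N(0,\|w^j\|^2/K)$. Also $\max_j|E_{jj}|=O(\sqrt{\log M/K})$ in probability. By Gaussian concentration and a union bound, every row sum of $|E|$, with or without the diagonal, is $(1+o(1))\sqrt{2/\pi}\,M/\sqrt K$ in probability. The same is then true of $e$ and $\epsilon$.

Put $s=\omega/\sqrt{1+\omega^2}$ and $c=\sqrt{1-s^2}$. A Neumann expansion gives
$$F(i\omega)=\frac{I}{1+i\omega}+\frac{i\omega E}{(1+i\omega)^2}+G,\qquad|G|\le s\sum_{k\ge2}|E|^k.$$
The sum of the first two terms has off-diagonal moduli $sc|E_{jm}|$ and diagonal moduli $c+O(s^2\epsilon)$. Since $|F|$ is symmetric,
$$\rho(|F(i\omega)|)=c+sce+O(s^2\epsilon+s\epsilon^2).$$
For small $\epsilon$, this is below one when $s\ge4\epsilon$. For $s\le4\epsilon$ it is $1-s^2/2+se+O(\epsilon^3)$. So $1/\gamma^*=1+e^2/2+O(\epsilon^3)$, as required.

**Corollary 4.3(ii).** Take $w^m=g^m/\sqrt M$, so that $WW^\top\to I$. Since $F(i\omega)=W^\top(WW^\top+i\omega I)^{-1}W$,
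$$F(i\omega)_{jm}=\frac{\langle g^j,g^m\rangle}{M(1+i\omega)}+o(1)\frac{\|g^j\|\|g^m\|}{M},$$
uniformly in $j$, $m$ and $\omega$. Use the test vector $v_m=\|g^m\|$. By the uniform law of large numbers over the unit sphere, $(|F|v)_j/v_j\to\lambda_K/|1+i\omega|$ uniformly in $j$ and $\omega$. Hence $1/\gamma^*\to\lambda_K$. ∎

### B.5 Proof of Theorem 4.4

**The environment.** Start from the MDP of Theorem 4.1(ii) for $\Omega$, and call its states the *core*. Fix a core state $x_0$, and redirect every transition to $x_0$ with probability $\theta$. Let $\mathcal D(E)$ have columns $(I-\gamma P^{\pi_m})E^m$, and put $L^\theta(E)=-\mathcal D(E)\Omega$.

The operator $L^0$ has an unstable eigenvalue. The operator $L^1$ acts as $-(1-\gamma)\Omega$ on matrices with identical rows and as $-\Omega$ on the quotient, so its eigenvalues are negative. The polynomial $\det(L^\theta\otimes I+I\otimes L^\theta)$ in $\theta$ is therefore nonzero. It vanishes whenever $L^\theta$ has an eigenvalue on the imaginary axis. Fix a small $\theta$ for which $L^\theta$ has an unstable eigenvalue and none on that axis.

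Add a state $y$ which is never entered and whose actions all lead to $x_0$, and extend $\mathcal D$ accordingly. For a small $\eta>0$, define
$$r^m(y,a)=\Omega_{am},\qquad r^m(x,a)=-\eta\,\mathbb 1[a\ne m]\quad\text{on the core}.$$
All optimal state-values on the core are zero, so $Q^*=R$. Write $E=Q-Q^*$, and note that $\|C\|_{\rm op}\le\varepsilon^2$.

**Part (ii).** If all entries of $E$ are smaller than $\eta/2$ in modulus, head $m$ selects action $m$ throughout the core. Then $\Delta(Q)=-\mathcal D(E)$, and
$$\partial_tE=L_{\Phi,W}(E):=-\mathcal D(E)W^\top W-\Phi\Phi^\top\mathcal D(E).$$
Let $\eta$, $\varepsilon$ and $E$ tend to zero. By (3), $\|W\|_{\rm op}$ and $\|\Phi\|_{\rm op}$ stay bounded. By (3) and continuity of the matrix square root, $W^\top W\to\Omega$, while $\Phi\Phi^\top$ tends to the matrix that equals $\Omega$ on the pairs $(y,a)$ and zero elsewhere. These limits are uniform in $K$.

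The limiting operator $L_*$ is block triangular. Its diagonal blocks are $L^\theta$ and $E_y\mapsto-E_y\Omega-\Omega E_y$. It thus has an unstable eigenvalue and none on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a quadratic form $g$ whose derivative along $L_*$ is at most $-2\|E\|^2$. Fix $\eta$ and $\varepsilon$ so small that, whenever $E$ is small enough, $L_{\Phi,W}$ has an unstable eigenvalue and $\partial_tg(E)\le-\|E\|^2$.

Suppose that $E_t\to0$. Then $g(E_t)$ eventually decreases to zero, so for large $t$,
$$\int_t^\infty\|E_s\|^2ds\le g(E_t)\le c\|E_t\|^2\le-c\,\partial_tg(E_t)$$
for a constant $c$. The tail integral therefore decays exponentially. Applying Cauchy–Schwarz on unit intervals gives $\int\|E_t\|dt<\infty$. The parameters are bounded, so their velocity is integrable, and they converge to an equilibrium with $\Phi W=Q^*$ and $\|C\|_{\rm op}\le\varepsilon^2$.

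At such an equilibrium, let $J$ be the derivative of $(\Phi,W)\mapsto\Phi W$. The vector field is smooth nearby and has Jacobian $-J^\top\mathcal DJ$. This has the same nonzero eigenvalues as $-JJ^\top\mathcal D=L_{\Phi,W}$. Lemma A.2 proves (ii).

**Part (i).** Train one task with cumulant $r$ and head $w$. Implied constants below depend only on the transition kernel, $\gamma$ and $\Omega$. By Proposition 3.1 and conservation of $C$, we have $\|\Phi_t\|,\|w_t\|=O(1)$, and all core rows of $\Phi_t$ have norm at most $\delta=(\varepsilon+\sqrt\eta)/(1-\gamma)$. We first fix a small radius $\tau$, and then decrease $\eta$ and $\varepsilon$ as needed.

*Leaving the origin.* On the ball $\|\Phi\|^2+\|w\|^2\le\tau^2$, the vector field is $(rw^\top,\Phi^\top r)$ plus a remainder of size $O(\tau^3)$ and Lipschitz constant $O(\tau^2)$. The linear part is symmetric, with eigenvalues $\pm\|r\|$ and $0$.

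Split the difference of two solutions in the ball as $d_++d_0$, with $d_+$ in the top eigenspace and $d_0$ orthogonal to it. For small $\tau$, whenever $\|d_+\|\ge\|d_0\|$,
$$\partial_t(\|d_+\|^2-\|d_0\|^2)\ge\|r\|\,(\|d_+\|^2-\|d_0\|^2).$$
So each translate of the top eigenspace contains at most one initial point whose solution stays in the ball forever. Such points form a closed set, which is null by Fubini's theorem.

Consider the first exit time of any other solution. The vector $u=\Phi^\top r/\|r\|-w$ satisfies $\partial_tu=-\|r\|u+O(\tau^3)$, so $\|u\|=O(\varepsilon+\tau^3)$ at that time. Conservation gives $\|w\|^2=\tau^2/2+O(\varepsilon^2)$. Therefore
$$r^\top Q/\|r\|=\|w\|^2+u^\top w\ge\tau^2/3,\qquad\|Q\|\le\tau^2/2.$$
For small $\tau$, these imply $\|E\|\le\|r\|-\tau^2/4$. Let subscripts $y$ and $\circ$ denote restriction to $y$ and to the core. Since $\|r\|=\|r_y\|+O(\eta)$, at the exit time
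$$\|E_y\|\le\|r_y\|-\tau^2/5.\tag{6}$$

*Convergence.* We have $\partial_tE=(\|w\|^2I+\Phi\Phi^\top)\Delta$. Put $a=\|E_\circ\|_\infty$ and $b=\|E_y\|$. Every transition enters the core, so each entry of $\Delta+E$ has modulus at most $\gamma a$. Using also the bound on the core rows, the upper right derivatives satisfy
$$\partial_ta\le-(1-\gamma)\|w\|^2a+O(\delta)(a+b),\qquad\partial_tb\le-\|w\|^2b+O(a).$$
Moreover, $a=O(\delta)$ at all times. While (6) holds, $\|Q\|\ge\tau^2/5$, so $\|w\|$ is bounded below independently of $\delta$. For small $\delta$, the second inequality shows that (6) persists. Choose $\sigma>0$ small, and then $\delta$ small relative to $\sigma$. The two inequalities now show that $a+\sigma b$ decays exponentially. This proves (i).

**Two tasks.** Let $\Omega$ have unit diagonal and off-diagonal entry $c\in(0,1)$. With $f_\pm=(1\pm c)/(1\pm c+i\omega)$,
$$\rho(|F(i\omega)|)=\tfrac12\big(|f_++f_-|+|f_+-f_-|\big).$$
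Take $\omega=(1-c)/\sqrt2$ and let $c\uparrow1$. The right side tends to $\frac12(\sqrt3+1/\sqrt3)=2/\sqrt3$. So every $\gamma>\sqrt3/2$ exceeds $\gamma^*(\Omega)$ for some such $\Omega$. ∎

### B.6 Proof of Theorem 4.5

Part (i) follows from Theorem 3.3 and Corollary 3.4, since $b\le A$. We prove part (ii).

**Step 1: The heads.** Let $n$ be large and let $p\in[n^2,2n^2]$ be prime. Index the $M=p^{2n}$ heads by $V=\mathbb F_p^n\times\mathbb F_p^n$, and let $\mathcal C=\{v\in V:v_1\cdot v_2=0\}$. Then $|\mathcal C|=p^{2n-1}+p^n-p^{n-1}\le2M/p$.

Let $\mathcal S\subset\mathbb R^V$ consist of the functions whose Fourier transforms vanish on $\mathcal C$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Since $0\in\mathcal C$, we have $\Pi\mathbf 1=0$. Write $\delta_j$ for the indicator of $j\in V$, and $\chi(s)=e^{2\pi is/p}$. Then
$$((I-\Pi)\delta_0)(v)=\frac1{Mp}\sum_{s\in\mathbb F_p}\sum_{\xi\in V}\chi(s\,\xi_1\cdot\xi_2+\xi_1\cdot v_1+\xi_2\cdot v_2).$$
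The inner sum is $M\delta_0(v)$ for $s=0$, and $p^n\chi(-v_1\cdot v_2/s)$ otherwise. Hence
$$(I-\Pi)\delta_0=\frac{\delta_0}{p}+\frac{\mathbf 1_{\mathcal C}-\mathbf 1/p}{\sqrt M},\qquad\Pi\mathbf 1_{\mathcal C}=-\frac{\sqrt M}{p}\,\Pi\delta_0,\tag{7}$$
where the second identity follows by applying $\Pi$ to the first.

Let $G_0$ be the group of invertible linear maps that multiply the form $v_1\cdot v_2$ by a nonzero constant. Let $G$ be generated by $G_0$ and the translations. By (7), $G$ commutes with $\Pi$.

Witt's theorem implies that, for a nondegenerate quadratic form in odd characteristic, any two nonzero vectors with the same value are related by an isometry. The maps $(v_1,v_2)\mapsto(cv_1,v_2)$ rescale the value. So $G_0$ has exactly three orbits: $\{0\}$, $\mathcal C\setminus\{0\}$ and $V\setminus\mathcal C$. With (7), this shows that
$$\text{every }G_0\text{-invariant element of }\mathcal S\text{ is a multiple of }\Pi\delta_0.\tag{8}$$

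**Step 2: Amplification.** Let $J$ be a tuple of $A^k$ distinct points of $V$. If $k=0$ and $J=(j)$, put $u(J)=\Pi\delta_j$. Otherwise, split $J$ into consecutive blocks $J_1,\dots,J_A$ of equal length, and put $u(J)=\Pi\max_au(J_a)$, with the maximum taken coordinatewise.

Let $h_J=\mathbf 1_J-(|J|/M)\mathbf 1$. The functions $\max_ah_{J_a}$ and $h_J$ differ by a constant, so
$$u(J)-h_J=\Pi\big(\max_au(J_a)-\max_ah_{J_a}\big)-(I-\Pi)h_J.$$
The two terms are orthogonal, which gives
$$\|u(J)-h_J\|^2\le\sum_a\|u(J_a)-h_{J_a}\|^2+\|(I-\Pi)h_J\|^2.$$
For $k=0$, only the last term is present. If $J$ is uniformly random, the second moment of $h_J$ is isotropic on $\mathbf 1^\perp$. Thus
$$\mathbb E\|(I-\Pi)h_J\|^2\le|J|\,\frac{|\mathcal C|-1}{M-1}\le\frac{2|J|}{p}.$$
By induction, $\mathbb E\|u(J)-h_J\|^2\le2(k+1)A^k/p$.

Let $\ell$ be the largest integer with $A^\ell\le M/2$. From now on, take $J$ uniform of length $A^\ell$. By translation invariance, for each $v\in V$,
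$$\mathbb E\,|u(J)(v)-h_J(v)|\le\epsilon_n:=\sqrt{(\ell+1)/p}.\tag{9}$$
Since $\ell=O(n\log n)$, we have $\epsilon_n\to0$. Also $\mathbb Eu(J)$ is a constant function in $\mathcal S$, so it is zero.

**Step 3: Concentration on one head.** Obtain $J'$ from $J$ by applying an independent uniform permutation of $V$ that fixes $\mathcal C$ pointwise. Then $J'$ is also uniform, and the law $\nu_0$ of $(J,J')$ is $G_0$-invariant. Let $\nu_j$ be its translate by $j$.

The function $f=\mathbb E|u(J)-u(J')|$ is constant on each orbit of $G_0$. Call its values $f_0,f_1,f_2$, in the order of Step 1. On $\mathcal C$ we have $h_J=h_{J'}$, so $f_1\le2\epsilon_n$ by (9).

For $v\notin\mathcal C$, the conditional probability that $v\in J'$, given $J$, is $A^\ell/M+O(1/p)$. Here $A^\ell/M\in(1/(2A),1/2]$. For large $n$, it follows that $h_J(v)\ne h_{J'}(v)$ with probability at least $1/(3A)$. So $f_2\ge1/(3A)-2\epsilon_n$.

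Using $2\max(u,u')=u+u'+|u-u'|$ and (7), we obtain
$$\Pi\,\mathbb E_{\nu_j}\max\big(u(J),u(J')\big)=\Lambda\,\Pi\delta_j,\qquad2\Lambda=f_0-f_1+(f_2-f_1)\frac{\sqrt M}{p}.\tag{10}$$
For large $n$, we have $\Lambda\ge A^{\ell/2}/(8Ap)$. Since $\log p=o(\ell)$, the number $\lambda=\Lambda^{1/(\ell+1)}$ satisfies $\liminf_n\lambda\ge\sqrt A$. Fix $n$ with $\gamma\lambda>1$.

**Step 4: The environment.** The states are the tuples of $A^k$ distinct points for $1\le k\le\ell$, together with the pairs $(J,J')$ of such tuples of length $A^\ell$. Each action *selects* a tuple:

- At a tuple $J$, action $a$ selects $J_a$.
- At a pair $(J,J')$, the first action selects $J$ and the others select $J'$.

The next state is the selected tuple, unless that is a singleton $(j)$, in which case the next state is drawn from $\nu_j$. All rewards are zero.

If $z$ selects a tuple $J$ of length $A^k$, set $Q(z)=\lambda^{-k}u(J)$. The definition of $u$ for $k\ge1$, and (10) for $k=0$, give
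$$\Delta(Q)\Pi=(\gamma\lambda-1)Q.\tag{11}$$

The group $G$ acts by automorphisms of the MDP and permutes the heads, and $Q$ is invariant under this joint action. So is $\Delta(Q)$. The $M\times M$ matrix $Q^\top\Delta(Q)$ is therefore $G$-invariant, and its columns lie in $\mathcal S$. By (8), it equals $c\Pi$ for some $c$. Taking traces and using (11) gives $c\dim\mathcal S=(\gamma\lambda-1)\|Q\|^2$, so $c>0$.

**Step 5: Blow-up.** For any $K\ge\dim\mathcal S$, choose $\bar W$ with $\bar W^\top\bar W=\Pi$, and put $\bar\Phi=Q\bar W^\top$. Then
$$\bar\Phi\bar W=Q,\qquad\Delta(Q)\bar W^\top=(\gamma\lambda-1)\bar\Phi,\qquad\bar\Phi^\top\Delta(Q)=c\bar W.$$
Without rewards, $\Delta$ is positively homogeneous. So for any $a_0,b_0>0$, the pair $(a_t\bar\Phi,b_t\bar W)$ solves (1) when
$$\partial_ta=(\gamma\lambda-1)ab^2,\qquad\partial_tb=\beta c\,a^2b.$$
If $\beta=0$, then $a_t$ grows exponentially. If $\beta=1$, then $\partial_t(ab)\ge2\sqrt{c(\gamma\lambda-1)}\,(ab)^2$, so $Q_t=a_tb_tQ$ blows up in finite time. The same trajectory solves the dynamics of the evaluation tasks in which $\pi_m$ is greedy for $Q^m$. ∎

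### B.7 Proof of Proposition 4.6

For $\varphi=(\varphi_a)_a\in(\mathbb R^K)^A$, define
$$s_M(\varphi)=\frac1M\sum_m\max_a\langle\varphi_a,g^m\rangle\,g^m,\qquad s(\varphi)=\mathbb E\big[\max_a\langle\varphi_a,g\rangle\,g\big].$$
The feature equation reads
$$\partial_t\phi(z)=(RW^\top)(z)+\gamma\sum_{x'}P(x'|z)\,s_M(\phi(x',\cdot))-W W^\top\phi(z).$$
Gaussian integration by parts gives $s(\phi(x,\cdot))=\sum_a\pi_\Phi(a|x)\phi(x,a)$.

The maps $s_M$ have Lipschitz constants at most $M^{-1}\sum_m\|g^m\|^2$, which are almost surely bounded. By the strong law on a countable dense set, $s_M\to s$ uniformly on $\{\max_a\|\varphi_a\|\le1\}$, almost surely. Let $\varepsilon_M$ be this uniform error plus $\|WW^\top-I\|_{\rm op}$. It does not depend on the MDP, and positive homogeneity gives the stated equation.

Since $P^{\pi_\Phi}$ is stochastic, the upper right derivative of $N(\Phi_t)$ is at most $N(RW^\top)-(1-\gamma-\varepsilon_M)N(\Phi_t)$. This proves the bound. ∎
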